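# Exact Minimax Risk at a Point in Nonparametric Regression with Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider estimating a regression function at a point in the Gaussian random intercept model. The cluster size is fixed, the variance components are known, and the covariates have an unknown density near a given positive one. Existing improvements on the pooled estimator assume that the function is smooth far from the point. We ask how much improvement remains under a second order Taylor bound at the point itself. Let $t$ and $\gamma$ be global Hölder exponents of the function and the design density, with zero meaning no smoothness. For $t+\gamma\ne2/5$ we find the asymptotic minimax mean squared error, including its constant, among linear estimators and among all estimators. If $t+\gamma<2/5$, the correlation gives no improvement. If $t+\gamma>2/5$ and $t>0$, it gives the full generalized least squares improvement. If $t=0$ and $\gamma>2/5$, it gives an intermediate improvement, determined by a least favourable Fisher information. In this last case the best linear estimator can have more than six times the minimax risk, whereas for independent data the factor is at most 1.25.

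*Key words and phrases:* Bounded normal mean, clustered data, Fisher information, local linear regression, minimax constant, variance components.

## 1. Introduction

We study estimation of $m(x_0)$ in the random intercept model

$$Y_{ij}=\alpha_i+m(X_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J. \tag{1}$$

Let $e=(\alpha+\varepsilon_j)_{j\le J}$ be the error vector of a cluster, $\Sigma$ its covariance matrix, and $v_d$ the common diagonal element of $V=\Sigma^{-1}$. Put $\sigma^2=\sigma_\alpha^2+\sigma_\varepsilon^2$ and $\rho=\sigma_\alpha^2/\sigma^2$.

Ruckstuhl, Welsh and Carroll (2000) showed that the pooled local linear estimator, which ignores the clusters, behaves as it would with independent errors of variance $\sigma^2$. They found it hard to improve upon, as did Lin and Carroll (2000). Wang (2003) and Linton, Mammen, Lin and Carroll (2004) reduced $\sigma^2$ to the generalized least squares value $1/v_d$ by using residuals from the other members of each cluster. Chen, Fan and Jin (2008), in the work closest to ours, gave a linear minimax justification for a smoother with this variance. Shimizu (2024) and Noack, Olma and Rothe (2026) treat pooled estimators under more general cluster sampling.

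These improvements ask more of $m$ than pooling does. The other members of a cluster usually lie far from $x_0$, and their residuals require estimates of $m$ there. This is visible in Theorem 4 of Ruckstuhl, Welsh and Carroll (2000), where the bias of their two-step estimator involves $m^{(2)}$ over the whole support. The pooled estimator needs only

$$|m(x)-m(x_0)-b_0(x-x_0)|\le B(x):=C(x-x_0)^2/2 \tag{2}$$

for some slope $b_0$. This is the class of Sacks and Ylvisaker (1978), over which Fan (1993) established the minimax efficiency of local linear regression for independent data. It allows $m$ to oscillate arbitrarily fast away from $x_0$. How much of the gain from the correlation can be guaranteed over this class?

The answer depends on the global Hölder exponent $t$ of $m$ and the exponent $\gamma$ of the design density. In each case below, the minimax risk has the same form as for independent data, with the information constant shown. The constants satisfy $I_{\rm pool}<I_{\rm lin}<I_{\rm opt}<I_{\rm gls}$.

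| Smoothness | Linear estimators | All estimators |
|---|---|---|
| $t+\gamma<2/5$ | $I_{\rm pool}$ | $I_{\rm pool}$ |
| $t=0,\ \gamma>2/5$ | $I_{\rm lin}$ | $I_{\rm opt}$ |
| $t>0,\ t+\gamma>2/5$ | $I_{\rm gls}$ | $I_{\rm gls}$ |

Section 2 treats the first row, where the pooled estimator is linear minimax. Sections 3 and 4 treat the other rows, for linear and for general estimators. The second row shows that no estimator attains the generalized least squares risk uniformly over (2), even for a known design. Section 5 compares the constants and shows that the supremum of $I_{\rm opt}/I_{\rm lin}$ is $\pi^2$.

Several of our tools come from other problems. Perturbing the design and the regression function with common random signs is a device of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Kennedy, Balakrishnan, Robins and Wasserman (2024) meet the same threshold for conditional treatment effects, where crossing it changes the rate. Letting a rough mean imitate noise is familiar from variance estimation (Wang, Brown, Cai and Levine (2008); Shen, Gao, Witten and Han (2020)). Our estimators use undersmoothing on separate samples (Newey and Robins (2018)) and series approximation of a score (Newey (1988)).

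We fix $C,L>0$ and $t,\gamma\in[0,1]$, and assume the following.

**C-1** $J\ge2$ is fixed. The $\alpha_i$ and $\varepsilon_{ij}$ are independent centred normal variables with known positive variances, and are independent of the covariates.

**C-2** The $X_i=(X_{i1},\dots,X_{iJ})$ are independent with density $f$ on $[0,1]^J$, and $0<x_0<1$. For a fixed positive Lipschitz density $f_0$, we have $\sup|f-f_0|\le\zeta_n:=1/\log n$. If $\gamma>0$, then $f-f_0$ is Hölder with exponent $\gamma$ and constant $L$. Call this class $\mathcal F_\gamma$.

**C-3** The measurable function $m$ satisfies (2) with $|m(x_0)|,|b_0|\le C$. If $t>0$, then $m$ is Hölder with exponent $t$ and constant $L$. Call this class $\mathcal M_t$.

The normalized minimax risk is

$$\mathcal R_n=n^{4/5}\inf_{\hat m}\ \sup_{m\in\mathcal M_t,\ f\in\mathcal F_\gamma}E\{\hat m-m(x_0)\}^2 .$$

We write $\mathcal R_n^{\rm lin}$ when $\hat m$ must be linear in the responses, with weights depending on all the covariates. By Fatou's lemma, neither risk changes if $\mathcal M_0$ is restricted to its infinitely differentiable members.

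The limits are expressed through the white noise model. Let $\mathcal G$ consist of the compactly supported measurable $g$ on the line such that, for some $a$ and $b$,

$$|g(u)-a-bu|\le Cu^2/2\quad\text{for all }u. \tag{3}$$

Suppose we observe

$$dZ(u)=g(u)\,du+I^{-1/2}dW(u), \tag{4}$$

where $W$ is Brownian motion. By scaling, the minimax risk for $a=g(0)$ over $\mathcal G$ is $R(I)=\kappa C^{2/5}I^{-4/5}$ for a universal constant $\kappa$. The linear minimax risk is $R_{\rm lin}(I)=\kappa_{\rm lin}C^{2/5}I^{-4/5}$, where $\kappa_{\rm lin}=\frac34 15^{-1/5}$ and $1\le\kappa_{\rm lin}/\kappa\le1.25$ (Donoho and Liu (1991)). With $w=\{15/(C^2I)\}^{1/5}$, put

$$K_I(u)=3(w^2-u^2)_+/(4w^3),\qquad g_I(u)=C(w^2-u^2)_+/2 .$$

Direct integration gives

$$\Big(\frac C2\int u^2K_I\Big)^2+\frac1I\int K_I^2=\frac{g_I(0)^2}{1+I\int g_I^2}=R_{\rm lin}(I). \tag{5}$$

Throughout, $h=n^{-1/5}$, $\theta=h^2=(nh)^{-1/2}$ and $u_{ij}=(X_{ij}-x_0)/h$, and $u_j$ is defined likewise from $x_j$. Let $\nu_j$ be the measure on $\{x\in[0,1]^J:x_j=x_0\}$ with density $f_0(x)$ in the remaining coordinates. Its mass is the $j$th marginal density $f_{0j}(x_0)$. Finally,

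$$I_{\rm pool}=\sigma^{-2}\sum_jf_{0j}(x_0),\qquad I_{\rm gls}=v_d\sum_jf_{0j}(x_0).$$

## 2. Pooled Estimation

The pooled estimator is the intercept of the least squares line fitted to all $(u_{ij},Y_{ij})$ with weights $K_I(u_{ij})$, where $I=I_{\rm pool}$. To control its unconditional risk, we set it to zero when the smallest eigenvalue of its normalized design matrix is less than half its limiting value.

**Theorem 1.** *Under C-1 to C-3, if $t+\gamma<2/5$, then*

$$\mathcal R_n\to R(I_{\rm pool}),\qquad \mathcal R_n^{\rm lin}\to R_{\rm lin}(I_{\rm pool}).$$

*The normalized maximum risk of the pooled estimator also tends to $R_{\rm lin}(I_{\rm pool})$.*

The proof is in Appendix A.2, and the idea is as follows. Oscillations of wavelength $\ell$ can have height $\ell^t$ in $m$ and $\ell^\gamma$ in $f$. When aligned, they shift the mean response of the cluster mates of an observation near $x_0$ by $\ell^{t+\gamma}$. If $t+\gamma<2/5$, a shift of order $\theta$ is possible with $\ell\ll1/n$. Almost no cluster mate then has a neighbour close enough to reveal the shift, and the shift can be chosen to cancel the information that the cluster mates carry.

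## 3. Linear Estimation

### 3.1. A family of estimating functions

Now let $t+\gamma>2/5$. In describing estimators, we suppose that besides the $n$ clusters we have one pilot sample and $J$ control samples, each of $\lceil\beta n\rceil$ clusters. Taking these from the original data costs a factor $\{1+(J+1)\beta\}^{4/5}$ in risk, and $\beta>0$ is arbitrary. We use only the first observation in each auxiliary cluster.

Let $\hat p$ be the line through the centroids of the pilot observations with covariates in $[x_0-2h,x_0-h]$ and in $[x_0+h,x_0+2h]$. Set $\hat p=0$ if either group is empty. Subtract $\hat p(X_{ij})$ from every other response, keeping the notation $Y_{ij}$. The regression function becomes $\tilde m=m-\hat p$.

Choose $\epsilon>0$ with $(1-\epsilon)(t+\gamma)>2/5$, and divide $[0,1]$ into equal cells of length $\ell\asymp n^{-1+\epsilon}$. Let $H_r$ be the polynomial whose mean under $N(\mu,\sigma^2)$ is $\mu^r$. Let $\hat m_{k,r}(x)$ be the average of $H_r(Y)$ over the observations of control sample $k$ in the cell containing $x$. Empty averages are zero, except that $\hat m_{k,0}=1$.

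Let $\psi=(\psi_1,\dots,\psi_J)$, where $\psi_j(x,y)$ is a polynomial in $y\in\mathbb R^J$ with coefficients Lipschitz in $x\in[0,1]^J$. For vectors $\mu$ with $\mu_j=0$, expand

$$E\psi_j(x,\mu+e)=\sum_r a_{j,r}(x)\prod_{k\ne j}\mu_k^{r_k}. \tag{6}$$

Let $\hat c_j(x)$ be the right side of (6) with $\hat m_{k,r_k}(x_k)$ in place of $\mu_k^{r_k}$. For bounded, compactly supported $K$, define

$$T_n(K,\psi)=\theta\sum_{i,j}K(u_{ij})\{\psi_j(X_i,Y_i)-\hat c_j(X_i)\}. \tag{7}$$

### 3.2. The linear minimax risk

Put $\Delta(x)={\rm diag}\{B(x_1)^2,\dots,B(x_J)^2\}$ and

$$I_{\rm lin}=\sum_j\int\big[\{\Sigma+\Delta(x)\}^{-1}\big]_{jj}\,d\nu_j(x).$$

If $t=0$, take $\psi_j=[\{\Sigma+\Delta(x)\}^{-1}y]_j$ and $I=I_{\rm lin}$. If $t>0$, take $\psi_j=(Vy)_j$ and $I=I_{\rm gls}$. In both cases

$$\hat m_{\rm lin}=\hat p(x_0)+\theta\,T_n(K_I,\psi)/I \tag{8}$$

is linear in the original responses. It gives the upper bound in the next result, proved in Appendix A.3.

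**Theorem 2.** *Under C-1 to C-3, suppose that $t+\gamma>2/5$. Then $\mathcal R_n^{\rm lin}\to R_{\rm lin}(I_{\rm lin})$ if $t=0$, and $\mathcal R_n^{\rm lin}\to R_{\rm lin}(I_{\rm gls})$ if $t>0$.*

Over the class (2), the appropriate working covariance is therefore the true covariance with $C^2(X_{ik}-x_0)^4/4$ added to its $k$th diagonal element. The oscillation of $m$ that cannot be estimated acts as extra noise.

## 4. Nonlinear Estimation

The extra noise is bounded, so its least favourable law is not normal. Call $G=(G_x)_{0\le x\le1}$ a *noise kernel* if $G_x$ is a probability on $[-B(x),B(x)]$ that depends measurably on $x$. Given a covariate vector $x$, draw $\xi_k\sim G_{x_k}$ independently of each other and of $e$. The location score of $\xi+e$ in coordinate $j$ is $S_j=E\{(Ve)_j\mid\xi+e\}$. In the spirit of Huber (1964), define

$$I(G)=\sum_j\int E_G S_j^2\,d\nu_j,\qquad I_{\rm opt}=\inf_GI(G).$$

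**Theorem 3.** *Under C-1 to C-3, suppose that $t+\gamma>2/5$. Then $\mathcal R_n\to R(I_{\rm opt})$ if $t=0$, and $\mathcal R_n\to R(I_{\rm gls})$ if $t>0$. If $\gamma>2/5$, one sequence of estimators attains these limits for all $t\in[0,1]$.*

The estimator, given in Appendix A.4, chooses a polynomial $\psi$ by maximizing an empirical information. It then applies a nearly minimax white noise rule to the statistics (7).

## 5. Comparison of the Constants

Let $r_N(b)$ be the minimax mean squared error for estimating $\mu\in[-b,b]$ from one $N(\mu,1)$ observation. The following is proved in Appendix A.5.

**Theorem 4.** *Under C-1 and C-2:*

(a) $I_{\rm pool}<I_{\rm lin}<I_{\rm opt}<I_{\rm gls}$.

(b) *If $J=2$ and $\tau^2=\sigma^2(1-\rho^2)$, then*

$$I_{\rm opt}=I_{\rm pool}+\frac{\rho^2}{\tau^2}\sum_{j=1}^2\int\big[1-r_N\{B(x_{3-j})/\tau\}\big]\,d\nu_j(x).$$

*Replacing $r_N(b)$ by $b^2/(1+b^2)$ gives $I_{\rm lin}$.*

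(c) *For every $J\ge2$ and $C>0$, the supremum of $I_{\rm opt}/I_{\rm lin}$ over $f_0$, $\sigma_\alpha^2$ and $\sigma_\varepsilon^2$ is $\pi^2$.*

For $t=0$ and $\gamma>2/5$, Theorems 2 and 3 give

$$\mathcal R_n^{\rm lin}/\mathcal R_n\to(\kappa_{\rm lin}/\kappa)(I_{\rm opt}/I_{\rm lin})^{4/5}.$$

The supremum of this limit is $(\kappa_{\rm lin}/\kappa)\pi^{8/5}>6.2$. It is approached when the correlation is strong and the cluster mates of observations near $x_0$ lie away from $x_0$. The constant $\pi^2$ has the same origin as in Bickel's (1981) expansion $1-r_N(b)\sim\pi^2/b^2$.

This does not conflict with the bound 1.25 for linear functionals over convex classes in Gaussian models. That bound applies conditionally on the covariates, so that the worst $m$ may depend on them. Here $m$ is fixed before the covariates are drawn.

## 6. Discussion

Ruckstuhl, Welsh and Carroll (2000) explained the success of pooling by the local nature of smoothing. Theorem 1 gives conditions under which even nonlocal procedures gain nothing in maximum risk from the correlation. Above the threshold a gain is always available, and even for a very smooth design its size depends on whether the class of regression functions has some global smoothness.

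The differentiable designs of that paper correspond to $\gamma=1$. For them, any positive $t$ gives the full gain asymptotically. The Taylor bound alone gives only part of it, and nonlinear use of the cluster mates is then strictly better than linear use, although the errors are normal.

We have not treated the line $t+\gamma=2/5$, unknown variance components or non-normal errors. The constant $\kappa$ is that of the white noise model, and we do not evaluate it.

## Appendix

### A.1. Preliminary results

**Lemma 1.** *Let $I,\eta,M>0$.*

(a) *Some prior on finitely many Lipschitz members of $\mathcal G$ has Bayes risk at least $R(I)-\eta$ in (4).*

(b) *There are disjoint bounded intervals $U_1,\dots,U_N$ and a continuous $d:\mathbb R^N\to[-M,M]$ such that*

$$E[d\{Z(U_1),\dots,Z(U_N)\}-a]^2\le R(I)+\eta$$

*whenever $g$ satisfies (3) with $|a|,|b|\le M$.*

**Proof.** (a) In a dominated experiment with squared error loss, the minimax risk is the supremum of the Bayes risks of finitely supported priors (Le Cam (1986), Chapter 2). Write a support point as $a+bu+s(u)Cu^2/2$ on a large interval $[-A,A]$, with $|s|\le1$. Approximate $s$ in $L^2$ by Lipschitz functions bounded by one and having the same endpoint values. The Bayes risk of a finite prior is continuous under this approximation.

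(b) Choose $A$ so that $M(1+|u|)\le Cu^2/2$ for $|u|\ge A$, and divide $[-A,A]$ into $N$ equal intervals. Let $\tilde g=a+bu+s_lCu^2/2$ on $U_l$, with $s_l\in[-1,1]$ chosen to preserve $\int_{U_l}g$, and let $\tilde g=0$ elsewhere. Then $\tilde g\in\mathcal G$, and $\tilde g$ is within $O(1/N)$ in $L^2$ of the step function with these integrals.

Adding independent noise to the $Z(U_l)$ produces an observation (4) with that step function as drift. Its law is within $O(1/N)$ in total variation of the law with drift $\tilde g$. Apply a nearly minimax rule truncated to $[-M,M]$, and average over the added noise. The resulting rule can be approximated by a continuous one, because the densities of $\{Z(U_l)\}$ have a common integrable bound. ∎

**Lemma 2.** *For each $g$ in a finite subset of $\mathcal G$, take a prior on $\mathcal M_t\times\mathcal F_\gamma$ under which $m(x_0)=\theta g(0)$. Suppose that the covariate array $X$ has the same law under all these priors. The conditions below need hold only for $X$ in a set of probability tending to one.*

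(a) *Let the subset be that of Lemma 1(a). Suppose that, given $X$, the responses have density $\prod_c\{1+W_c(g)\}$ relative to a reference law under which the vectors $W_c$ are independent and centred. Suppose that $O_P(nh)$ of these are nonzero, that they are uniformly $O(\theta)$ in $L^4$, and that*

$$\sum_cE\{W_c(g)W_c(g')\mid X\}\to I\int gg'$$

*in probability. Then $\liminf\mathcal R_n\ge R(I)-\eta$.*

(b) *Let the subset be $\{\pm g_I\}$. Suppose that, given $X$, the response vector has means $\mu_\pm$ and covariance matrices at least $\Omega$. If $v=(\mu_+-\mu_-)/2$ satisfies $v^\top\Omega^{-1}v\to I\int g_I^2$ in probability, then $\liminf\mathcal R_n^{\rm lin}\ge R_{\rm lin}(I)$.*

**Proof.** (a) Expand the logarithm to second order and apply Lyapunov's theorem. The likelihood ratios converge jointly to those of (4). The normalized Bayes risk is the reference expectation of a fixed nonnegative continuous function of the likelihood ratios, so Fatou's lemma applies.

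(b) Given $X$, the average risk of $c^\top Y$ under the two priors is at least

$$\{c^\top v-\theta g_I(0)\}^2+c^\top\Omega c\ \ge\ \theta^2g_I(0)^2/(1+v^\top\Omega^{-1}v).$$

Now use (5). ∎

For the upper bounds, put $g_n(u)=\tilde m(x_0+hu)/\theta$. This satisfies (3) on its domain, with $a_n=\{m(x_0)-\hat p(x_0)\}/\theta$ and some $b_n$. Outside an event of exponentially small probability, the two pilot groups have sizes of order $nh$. Their centroids are at least $2h$ apart. Hence all moments of $(a_n,b_n)$ are bounded uniformly over the classes. We condition on the pilot sample, and write $\partial_j=\partial/\partial y_j$.

**Lemma 3.** *Let $t+\gamma>2/5$. Consider finitely many pairs $(K,\psi)$, and a sequence of parameters and pilot lines with $(a_n,b_n)$ bounded. Every subsequence has a further subsequence along which the following hold.*

(i) *$(a_n,b_n)\to(a,b)$, and $g_n$ converges weakly on compact sets to some $g$ satisfying (3).*

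(ii) *The $T_n(K,\psi)$ are jointly asymptotically normal, with means $D(\psi)\int Kg$ and covariances $\Gamma(\psi,\psi')\int KK'$. For some noise kernel $G$, with $\psi_j$ evaluated at $(x,\xi+e)$,*

$$D(\psi)=\sum_j\int E_G\partial_j\psi_j\,d\nu_j,$$

$$\sum_j\int E_G{\rm var}(\psi_j\mid\xi)\,d\nu_j\le\Gamma(\psi,\psi)\le\sum_j\int{\rm var}_G(\psi_j)\,d\nu_j. \tag{9}$$

*If $t>0$, the first inequality is an equality.*

(iii) *The quantities $D(\psi)$ and $\Gamma(\psi,\psi)$ are consistently estimated by*

$$\hat D(\psi)=\theta^2\sum_{0\le u_{ij}\le1}\partial_j\psi_j(X_i,Y_i),\qquad \hat\Gamma(\psi,\psi)=\theta^2\sum_{0\le u_{ij}\le1}\{\psi_j(X_i,Y_i)-\hat c_j(X_i)\}^2 .$$

*For $\psi$ linear in $y$ and any pilot line, the conditional $L^4$ norm of $T_n$ is $O(1+|a_n|+|b_n|)$. For $\psi_j=y_j/\sigma^2$, all conclusions hold for every $t$ and $\gamma$, with $D=\Gamma=I_{\rm pool}$.*

**Proof.** Part (i) is weak compactness. Since $|\tilde m|\le B+O(h)$, we may also suppose that the law of $(x,\tilde m(x))$, for uniform $x$, converges weakly to $G_x(d\mu)\,dx$ for a noise kernel $G$. Products of these laws then converge as well.

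Let $f_1$ be the first marginal of $f$, and let $\bar m_r$ be the $f_1$-weighted cell average of $\tilde m^r$. Define $c_j(x)$ and $\bar c_j(x)$ by substituting $\tilde m(x_k)^{r_k}$ and $\bar m_{r_k}(x_k)$, respectively, in (6).

*The control samples.* Outside an event of exponentially small probability, every cell count has order $n\ell$. Given the counts, the errors $\hat m_{k,r}-\bar m_r$ in different cells are independent, centred, and $O\{(n\ell)^{-1/2}\}$ in every $L^p$. Thus $\hat c_j(x)-\bar c_j(x)\to0$ in $L^p$, uniformly in $x$.

Consider $h^{-1}\int K(u_j)(\hat c_j-\bar c_j)f\,dx$, and replace one factor of each product at a time. Each resulting term is a sum of $1/\ell$ cell errors from one control sample. Its weights are independent of that sample and are $O(\ell)$ in $L^p$. By Rosenthal's inequality the integral is $O(n^{-1/2})=o(\theta)$ in $L^p$. Another application of that inequality, given the control samples, shows that replacing $\hat c_j$ by $\bar c_j$ changes $T_n$ by $o(1)$ in $L^4$. We make this replacement, after which the summands are independent across clusters.

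*The mean.* Fix $x_j$. On each product of cells, the function

$$\prod_{k\ne j}\tilde m(x_k)^{r_k}-\prod_{k\ne j}\bar m_{r_k}(x_k)$$

is $O(\ell^t)$ and integrates to zero against $\prod_{k\ne j}f_1(x_k)$. On the same set, $a_{j,r}f/\prod_{k\ne j}f_1(x_k)$ oscillates by $O(\ell^\gamma)$. Therefore

$$\int(c_j-\bar c_j)f\prod_{k\ne j}dx_k=O(\ell^{t+\gamma})=o(\theta). \tag{10}$$

Let $\mu_j=0$ and $\mu_k=\tilde m(x_k)$ for $k\ne j$. For bounded $u_j$, Taylor's theorem gives

$$E(\psi_j\mid X_i=x)=c_j(x)+\theta g_n(u_j)E\partial_j\psi_j(x,\mu+e)+O(\theta^2).$$

Since $nh\theta^2=1$ and $f\to f_0$ uniformly, it follows that $ET_n\to D(\psi)\int Kg$.

*The variance.* A cluster contributes with probability $O(h)$, and its contribution is then $O(\theta)$ in every $L^p$. Lyapunov's condition therefore holds. Two coordinates contribute together with probability $O(h^2)$, so such terms are negligible. The covariances are thus $\Gamma_n(\psi,\psi')\int KK'+o(1)$, where

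$$\Gamma_n(\psi,\psi)=\sum_j\int\big[{\rm var}\{\psi_j(x,\mu+e)\}+(c_j-\bar c_j)^2\big]\,d\nu_j .$$

Pass to a subsequence on which $\Gamma_n\to\Gamma$. This gives the first inequality in (9). It is an equality for $t>0$, since then $c_j-\bar c_j\to0$ uniformly.

The cell oscillations of $f_0$ and $f_1$ tend to zero, so the argument for (10) also gives $\int(c_j-\bar c_j)\bar c_j\,d\nu_j\to0$. Hence $\Gamma(\psi,\psi)\le\sum_j\int E_G\psi_j^2\,d\nu_j$. Adding a Lipschitz function of $x$ to $\psi_j$ leaves $\Gamma_n$ unchanged. Approximating $-E_G\psi_j$ in $L^2(\nu_j)$ by such functions gives the second inequality.

Part (iii) follows from the same mean calculations and Chebyshev's inequality. For linear $\psi$, the bounds on the mean and on the individual summands grow at most linearly in $1+|a_n|+|b_n|$, and Rosenthal's inequality gives the $L^4$ bound. For $\psi_j=y_j/\sigma^2$ we have $c_j=\bar c_j=\hat c_j=0$, so no cells or smoothness are needed. ∎

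### A.2. Proof of Theorem 1

*Upper bounds.* By Bernstein's inequality, outside an event of exponentially small probability the pooled estimator has weights $\{1+o(1)\}K_I(u_{ij})/\{nh\sum_jf_{0j}(x_0)\}$. It reproduces lines, so its absolute conditional bias is at most $\{1+o(1)\}\theta(C/2)\int u^2K_I$. The expected number of pairs from one cluster in the window is $O(nh^2)$, so its expected conditional variance is $\{1+o(1)\}\theta^2\int K_I^2/I_{\rm pool}$. The eigenvalue convention makes the exceptional event negligible. Now use (5).

For the nonlinear bound, apply Lemma 1(b) with $I=I_{\rm pool}$. Take $\psi_j=y_j/\sigma^2$, put $Z_l=T_n(1_{U_l},\psi)/I$, and use

$$\hat m=\hat p(x_0)+\theta\,d(Z_1,\dots,Z_N). \tag{11}$$

By Lemma 3, the conditional normalized risk is at most $R(I)+\eta+o(1)$, uniformly on $\{|a_n|,|b_n|\le M\}$. Off this event the normalized loss is at most $4\max(a_n^2,b_n^2)$, whose contribution tends to zero as $M\to\infty$. Letting $M\to\infty$ and then $\eta,\beta\to0$ gives the bound.

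*The priors.* Choose $t'>t$ and $\gamma'>\gamma$ with $t'+\gamma'<2/5$. In this proof put

$$\ell=\theta^{1/(t'+\gamma')},\qquad\lambda=\ell^{t'},\qquad\delta=\ell^{\gamma'}.$$

Then $\lambda\delta=\theta$ and $n\ell=n^{-\epsilon}$ for some $\epsilon>0$.

Divide the line into cells of length $\ell$. Call a cell *active* if it lies in $[0,1]$ at distance more than $\zeta_n$ from $x_0$. For each active cell $c$, take a function $\phi_c$ supported on it, with integral zero, $|\phi_c|\le1$ and Lipschitz constant $O\{1/(\zeta_n\ell)\}$. Choose it so that $|\phi_c|=1$ except on a fraction $\zeta_n$ of the cell.

Given finitely many Lipschitz $g\in\mathcal G$, take independent uniform signs $\omega_{c,g}$. Under the prior labelled $g$, let

$$m(x)=\theta g\{(x-x_0)/h\}+\lambda\sum_c\omega_{c,g}\phi_c(x),$$

$$f(x)=f_0(x)+\rho\delta\sum_{g'}\sum_{j\ne k}\sum_cg'(u_j)\,\omega_{c,g'}\,\phi_c(x_k)\,f_0(x^{k,c}).$$

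Here $x^{k,c}$ is $x$ with $x_k$ replaced by the left endpoint of $c$. Each added term in $f$ integrates to zero in $x_k$. Moreover $f-f_0=O(\delta)$, with Hölder constant $O\{\delta(\zeta_n\ell)^{-\gamma}\}=o(1)$. The Hölder constant of $m$ tends to zero in the same way.

Condition (2) follows from (3) when $|x-x_0|\le\zeta_n$. Elsewhere its left side is $O(\lambda+h)=o(\zeta_n^2)$. So the priors lie on $\mathcal M_t\times\mathcal F_\gamma$ for large $n$. Since $f$ does not depend on the label $g$, neither does the law of $X$.

*The design.* Link two clusters if they have points in a common cell. Given the signs, the clusters are independent with bounded densities. Counting trees shows that a connected component with more than $k$ clusters exists with probability $O\{n(n\ell)^k\}$. Taking a fixed $k>1/\epsilon$, we may suppose that all components have bounded size.

Let $[-A,A]$ contain the supports of the $g$, and call a cluster *local* if some $|u_{ij}|\le A$. Call a local cluster *regular* if it is linked to no other cluster and its remaining $J-1$ points lie in distinct active cells, at places where $|\phi_c|=1$. The expected number of irregular local clusters is $O\{nh(\zeta_n+n\ell)\}=o(nh)$.

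Given $X$, the signs belonging to different components are independent. Within a component, the signs $\omega_{c,g}$ have a density $\pi_g=1+O(\delta)$ relative to uniform signs, and $\pi_g=1$ if the component has no local cluster. For a regular cluster with local coordinate $j$, write $\omega_k$ and $\phi_k$ for the sign and the value of $\phi_c$ at its $k$th point. Then

$$\pi_g=1+\rho\delta g(u_{ij})\sum_{k\ne j}\omega_k\phi_k\{1+O(\ell)\}. \tag{12}$$

*The likelihood ratios.* As reference law given $X$, take $Y_{ij}=\lambda\sum_c\omega_c\phi_c(X_{ij})+e_{ij}$ with uniform signs. The likelihood ratio of a component is

$$1+W=E\big[\pi_g(\omega)\exp\{\theta\mathbf g^\top\mathbf Ve-\theta^2\mathbf g^\top\mathbf V\mathbf g/2\}\mid X,Y\big],$$

where $\mathbf g$ lists the $g(u_{ij})$ and $\mathbf V$ is block diagonal with blocks $V$. Thus $W=0$ if the component has no local cluster.

The reference posterior density of the signs is $1+O(\lambda)$ in every $L^p$, while $\pi_g-1=O(\delta)$ has mean zero under uniform signs. Hence $E(\pi_g-1\mid X,Y)=O(\lambda\delta)$, and $W=O(\theta)$ in $L^4$.

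For a regular cluster, $E(\omega_k\mid X,Y)=\lambda\phi_k(VY_i)_k+O(\lambda^2)$ in $L^4$. Let $z$ have $j$th coordinate one and all other coordinates $\rho$. It is the $j$th column of $\Sigma$ divided by $\sigma^2$. By (12),

$$W=\theta g(u_{ij})\,z^\top VY_i+o(\theta)=\theta g(u_{ij})\,e_{ij}/\sigma^2+o(\theta)$$

in $L^4$. The components containing irregular local clusters contribute $o_P(nh\theta^2)=o_P(1)$ to the sum of covariances. Lemma 2(a) therefore applies with $I=I_{\rm pool}$.

For linear estimators, use the labels $\pm g_I$. Given $X$, the mean response is zero on components without local clusters and $O(\theta)$ on the others. By (12), it is $\theta g(u_{ij})z+o(\theta)$ on regular clusters. The covariance is at least the block diagonal matrix with blocks $\Sigma$. Since $z^\top Vz=\sigma^{-2}$, Lemma 2(b) applies with $I=I_{\rm pool}$. ∎

### A.3. Proof of Theorem 2

*Upper bound.* For the functions $\psi$ in (8), Lemma 3 gives $D(\psi)=I$ and $\Gamma(\psi,\psi)\le I$. When $t=0$, this uses the upper bound in (9), the independence of the $\xi_k$, and ${\rm var}(\xi_k)\le B(x_k)^2$. When $t>0$, it uses the equality in (9).

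Every subsequential conditional limit of $\{\hat m_{\rm lin}-m(x_0)\}/\theta$ is therefore normal, with variance at most $\int K_I^2/I$. Its mean $\int K_Ig-a$ is at most $(C/2)\int u^2K_I$ in absolute value. The $L^4$ bound and the moments of $(a_n,b_n)$ give uniform integrability of the squared error. Now use (5) and let $\beta\to0$.

*Lower bound.* We define a prior for a general noise kernel $G$, since it is needed again below. Take $f=f_0$. Divide $[0,1]$ into cells of length $n^{-3}$, and attach an independent uniform variable $U_c$ to each. With $G_x^{-1}$ the quantile function and $c(x)$ the cell of $x$, set

$$m(x)=\theta g\{(x-x_0)/h\}+(1-\zeta_n)\,G_x^{-1}(U_{c(x)})\,1\{|x-x_0|>\zeta_n\}. \tag{13}$$

The tangent line at $x_0$ is uniformly $O(h)=o(\zeta_n^3)$, so $m\in\mathcal M_0$ for large $n$. With probability $1-O(1/n)$, all covariates lie in different cells. The values of the second term in (13) are then independent given $X$.

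For $t=0$, let $G_x$ put equal mass on $\pm B(x)$ and take $g=\pm g_I$. The conditional covariance is block diagonal. For an observation within $O(h)$ of $x_0$, with its cluster mates held fixed away from $x_0$, the block tends to $\Sigma+\Delta(x)$. Clusters with two observations in the window are negligible. By dominated convergence and the law of large numbers, Lemma 2(b) applies with $I=I_{\rm lin}$.

For $t>0$, let $G_x$ be the point mass at zero. For Lipschitz $g$, the function (13) then belongs to $\mathcal M_t$ for large $n$, and the same argument gives $I=I_{\rm gls}$. ∎

### A.4. Proof of Theorem 3

*Lower bound.* Use (13) with the functions of Lemma 1(a), and take $g=0$ as the reference. Let $\xi$ denote the values of the second term of (13) in a cluster. The likelihood ratio of that cluster is

$$E\big[\exp\{\theta\mathbf g^\top Ve-\theta^2\mathbf g^\top V\mathbf g/2\}\mid\xi+e\big]=1+\theta\sum_jg(u_{ij})E\{(Ve)_j\mid\xi+e\}+O(\theta^2)$$

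in $L^4$. The mixing variables are uniformly bounded, so by dominated convergence the Fisher informations tend to those under $G$ as $\zeta_n\to0$. Only $O_P(nh^2)$ clusters have two points in the window. Lemma 2(a) therefore applies with $I=I(G)$. For $t=0$, take the infimum over $G$. For $t>0$, take point masses at zero, for which $I(G)=I_{\rm gls}$.

*Approximation of the score.* Integration by parts gives $E_G\partial_j\psi_j=E_GS_j\psi_j$, so

$$E_G(2\partial_j\psi_j-\psi_j^2)=E_GS_j^2-E_G(\psi_j-S_j)^2. \tag{14}$$

Let $\Psi_q$ consist of the $\psi$ for which each $\psi_j$ is a polynomial of degree at most $q$ in $y$ and $(x_k)_{k\ne j}$. Define

$$I_q(G)=\sup_{\psi\in\Psi_q}\sum_j\int E_G(2\partial_j\psi_j-\psi_j^2)\,d\nu_j .$$

Polynomials are dense in $L^2$ of any finite measure with an exponential moment. Hence $I_q(G)\uparrow I(G)$ by (14).

The noise kernels form a compact set under weak convergence of $G_x(d\mu)\,dx$. Each $I_q$ is a supremum of continuous functions on this set, and so is lower semicontinuous. It follows that $I(G)$ attains its infimum. For $\eta>0$, the increasing open sets $\{I_q>I_{\rm opt}-\eta\}$ cover the set of kernels. We can therefore fix $q\ge1$ such that $I_q(G)>I':=I_{\rm opt}-\eta$ for every $G$.

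*Upper bound for $t=0$.* Terms free of $y$ do not affect $T_n$, $\hat D$ or $\hat\Gamma$, so remove them from $\Psi_q$. On the remaining space, every limit $\Gamma$ is positive definite by the first inequality in (9).

Let $\hat\psi$ maximize $2\hat D(\psi)-\hat\Gamma(\psi,\psi)$ over this space, and let $\hat I$ be the maximum. Apply Lemma 3 to a basis. Along its subsequences, $\hat\psi$ converges in probability to a nonrandom $\psi^*$, and

$$\hat I\to I_\infty=D(\psi^*)=\Gamma(\psi^*,\psi^*)\ge I_q(G)>I',$$

where the first inequality follows from (9).

Take the rule of Lemma 1(b) for $I'$. With independent standard normal variables $N_l$, put

$$Z_l=T_n(1_{U_l},\hat\psi)/\hat I+\{|U_l|(1/I'-1/\hat I)_+\}^{1/2}N_l,$$

and set $Z_l=0$ if this is undefined. The $Z_l$ converge to independent $N(\int_{U_l}g,\ |U_l|/I')$ variables. The argument following (11) now gives $\limsup\mathcal R_n\le R(I_{\rm opt})$. Averaging over the $N_l$ removes the randomization without increasing the risk.

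*Upper bound for $t>0$.* Use (11) with $\psi_j=(Vy)_j$, for which $D=\Gamma=I_{\rm gls}$.

*Simultaneous attainment.* Let $\gamma>2/5$ and choose the cells as for $t=0$. Since $\Psi_q$ contains $\psi_j=(Vy)_j$, we have $I_\infty\ge I_{\rm gls}$ whenever $t>0$. Construct the estimator based on $\hat\psi$ twice, with $I'=I_{\rm opt}-\eta$ and with $I'=I_{\rm gls}-2\eta$. Form a convex combination in which the weight of the second is continuous in $\hat I$, zero below $I_{\rm gls}-2\eta$, and one above $I_{\rm gls}-\eta$.

Along each subsequence the weight has a constant limit, and each rule with positive limiting weight has $I'\le I_\infty$. By convexity of the loss and $I_{\rm opt}\le I_{\rm gls}$, the combination satisfies both risk bounds up to errors that can be made arbitrarily small. A diagonal sequence over these errors and the increasing classes $\mathcal M_{1/k}$, $k=1,2,\dots$, completes the proof. ∎

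### A.5. Proof of Theorem 4

Fix $j$ and $x$ with $x_j=x_0$ and all other $B(x_k)>0$. This covers $\nu_j$-almost every $x$. Let $\iota$ be the $j$th unit vector.

(a) We have

$$[(\Sigma+\Delta)^{-1}]_{jj}=\max_c\{2c_j-c^\top(\Sigma+\Delta)c\}.$$

The choice $c=\iota/\sigma^2$ gives $\sigma^{-2}$, and it is not the maximizer because $\sigma_\alpha^2>0$. Thus $I_{\rm pool}<I_{\rm lin}$.

Next let $c=(\Sigma+\Delta)^{-1}\iota$, and use $\psi_j=c^\top(y-E\xi)$ in (14). This gives $E_GS_j^2\ge c_j$, with equality only if $S_j=\psi_j$. But $S_j-(Vy)_j$ is bounded, so equality would force $c=V\iota$ and hence $\Delta V\iota=0$. This is impossible, since the off-diagonal elements of $V$ are nonzero. As the infimum of $I(G)$ is attained, $I_{\rm lin}<I_{\rm opt}$.

Finally, if the $\xi_k$ are nondegenerate, then $(Ve)_j$ is not a function of $\xi+e$. Jensen's inequality gives $E_GS_j^2<v_d$, so $I_{\rm opt}<I_{\rm gls}$.

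(b) Take $j=1$. The variables $e_1$ and $\xi_2+e_2-\rho e_1$ are independent, and the second has law $G_{x_2}*N(0,\tau^2)$. Hence $E_GS_1^2=\sigma^{-2}+\rho^2i$, where $i$ is the Fisher information of this law.

By Brown's (1971) identity, $1-\tau^2i$ is the Bayes risk for a unit variance normal mean whose prior is the law of $\xi_2/\tau$. Its supremum over priors is $r_N\{B(x_2)/\tau\}$. Rounding $B$ down to a fine grid gives measurable kernels approaching this supremum, since $r_N$ is continuous. The same kernels serve for $j=2$. The formula for $I_{\rm lin}$ follows by inverting a $2\times2$ matrix.

(c) Let $G_x$ have density $B^{-1}\cos^2\{\pi\mu/(2B)\}$ on $[-B,B]$, where $B=B(x)$. The location score $s_k$ of $\xi_k$ then has variance $\pi^2/B(x_k)^2$. Put $c=(\Sigma+\Delta/\pi^2)^{-1}\iota$ and $w=\Delta c/\pi^2$, so that $\iota=\Sigma c+w$ and $w_j=0$. Integration by parts in $e$ and in $\xi$ gives

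$$S_j=E\Big\{c^\top e+\sum_{k\ne j}w_ks_k(\xi_k)\ \Big|\ \xi+e\Big\}.$$

Therefore

$$E_GS_j^2\le c^\top(\Sigma+\Delta/\pi^2)c=c_j\le\pi^2[(\Sigma+\Delta)^{-1}]_{jj},$$

which proves $I_{\rm opt}\le\pi^2I_{\rm lin}$.

For sharpness, fix $x'\ne x_0$ and numbers $0<B_1<B(x')<B_2<B_3$. Let $\mathcal N$ be a neighbourhood of $(x_0,x',\dots,x')$ on which $B_1\le B(x_k)\le B_2$ for $k\ge2$. Choose a smooth compactly supported $\chi$ equal to $(\pi/B_3)\tan\{\pi z/(2B_3)\}$ on $[-B_2,B_2]$. On that interval, $2\chi'-\chi^2=\pi^2/B_3^2$.

Use the centred version of $\psi_1=\sum_{k\ge2}\chi(y_1-y_k)$ in (14). As $\sigma_\varepsilon\to0$, the differences $y_1-y_k$ tend to the independent variables $-\xi_k$. Uniformly in $G$, in $\sigma_\alpha$, and in $x\in\mathcal N$ with $x_1=x_0$, we obtain

$$E_GS_1^2\ge(J-1)\pi^2/B_3^2-o(1).$$

Comparison with $\sigma_\varepsilon=0$ gives, for the same $x$,

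$$[(\Sigma+\Delta)^{-1}]_{11}\le\sigma_\alpha^{-2}+(J-1)/B_1^2 .$$

Take $B_3/B_1$ close to one, $\sigma_\alpha$ large and $\sigma_\varepsilon$ small. Then let $f_0$ be a mixture of the uniform density and a Lipschitz density supported in $\mathcal N$ and positive at $(x_0,x',\dots,x')$. The integrands defining both informations are bounded by $v_d$, so the contribution of the uniform part vanishes with its weight. Thus $I_{\rm opt}/I_{\rm lin}$ comes arbitrarily close to $\pi^2$. ∎
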